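# Learning Sparse Latent Structure with Matrix ReLU Networks: Polynomial Time for Every Latent Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are noisy sparse combinations of the columns of a dictionary, a small ReLU network removes the noise almost optimally, while polynomials need nearly logarithmic degree (Koehler and Risteski, 2018). The weights of that network are the dictionary itself. Known algorithms for finding the dictionary restrict the distribution of the sparse codes. Polynomial regression needs no such restriction, but takes quasi-polynomial time.

We give a polynomial-time algorithm that works for every distribution of the codes and sees only noisy samples. For any unknown dictionary of bounded operator norm and any fixed $p>1$, it learns a denoiser with the minimax rate over $\ell_p$ balls. This rate is optimal up to a constant even when the dictionary is known. The algorithm also handles polynomially overcomplete random dictionaries, and low-rank matrices hidden by an unknown linear map. For incoherent dictionaries, a polynomial of constant degree in its output predicts labels to any fixed relative accuracy. The main idea is to replace ReLU units by units that threshold the eigenvalues of a matrix. These units reject Gaussian noise essentially as well as scalar ones, and a useful one can be found by semidefinite programming.

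## 1 Introduction

A separation in representational power shows that one class of predictors contains a good small hypothesis and another does not. To turn this into an advantage in learning, one must also find the small hypothesis.

Sparse latent structure is a basic test case. Koehler and Risteski (2018) showed that two-layer ReLU networks solve a natural regression problem with such structure, and that low-degree polynomial kernels do not. Their network works for *any* distribution over bounded sparse vectors. This generality matters, because features in real data are strongly dependent: they occur in groups, exclude one another, and have correlated values.

The same generality is an obstacle to learning. Under an arbitrary latent distribution the dictionary need not be identifiable. The natural alternative is to add one useful neuron at a time, but finding such a neuron is closely related to approximating hypercontractive norms, which is believed to be hard (Bhaskara and Tai, 2019). Polynomial kernels avoid both problems at the price of superpolynomially many coefficients.

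We show that a third class of predictors is both small and efficiently learnable. It contains the thresholding network, and passing to it costs only a constant factor in the threshold.

## 2 Overview of results

We use the generative model of Koehler and Risteski, with Gaussian noise.

- A latent vector $Z\in\mathbb R^m$ is drawn from a distribution $\mathcal H$ over sparse or approximately sparse vectors.
- The signal is $S=AZ\in\mathbb R^n$. We observe $X=S+\xi$, where $\xi\sim N(0,\sigma^2I)$ is independent of $Z$.
- In the regression problem we also observe $Y=\langle w,Z\rangle$.

The learner knows $\sigma$ and a polynomial bound on $\|S\|/\sigma$. It does not know $A$, $w$ or $\mathcal H$, and it never sees $S$ or $Z$.

**Theorem 2.1 (Informal).** *There is a polynomial-time algorithm with the following properties, for every $\mathcal H$.*

1. *If $A$ has bounded operator norm, it learns to estimate $S$ at the minimax rate for $\ell_p$-bounded $Z$, for any fixed $p\in(1,2]$. The thresholding rate is also attained for random dictionaries of polynomial size, up to sparsity $n^{1-c}$.*
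2. *If $Z$ is a low-rank matrix and $A$ is an unknown isometry, it attains the corresponding rate of singular value thresholding, up to a logarithmic factor.*
3. *If $A$ is incoherent and the latent amplitude exceeds a large constant times $\sigma\sqrt{\log m}$, a constant-degree polynomial in its output predicts $Y$ to any fixed relative accuracy. Any fixed feature map needs dimension $n^{\Omega(\log n)}$ for this task.*

Section 4 contains the precise statements.

## 3 Prior Work

**Networks and kernels.** Koehler and Risteski (2018) prove that at polylogarithmic signal-to-noise ratio, polynomials of degree $o(\log n/\log\log n)$ have essentially trivial error. They also construct a good polynomial, whose degree is of order at least $\log^2 n$. Allen-Zhu and Li (2021) and Karp et al. (2021) show that gradient descent beats kernels in related models, for specific latent distributions.

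**Recovering the dictionary.** Algorithms for this problem assume independence or moment conditions on $Z$ (Arora et al., 2014; Barak et al., 2015; Ma et al., 2016). Awasthi and Vijayaraghavan (2018) allow most supports to be arbitrary, provided that some are random and the nonzero values are random.

**Distribution-free results.** The two closest works concern compression. Hazan and Ma (2016) give an improper sum-of-squares algorithm that loses a factor $m^{1/q}$ in time $n^{O(q^2)}$. Bhaskara and Tai (2019) build a dictionary greedily. They increase the sparsity from $k$ to $O(k^2/\varepsilon^4)$ and lose an $\varepsilon$ fraction of the total energy of the data, which in our setting may be almost all noise. Our outer loop is a greedy scheme of the same kind. To our knowledge, no earlier polynomial-time algorithm attains the thresholding rate for arbitrary $\mathcal H$, even for orthogonal $A$.

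**Gaussian mixtures.** A similar gap between $m^{\varepsilon}$ and $\sqrt{\log m}$ appeared in sum-of-squares algorithms for mixtures (Hopkins and Li, 2018; Kothari et al., 2018). Implicit moment methods largely closed it (Liu and Li, 2022; Diakonikolas and Kane, 2024). Their running time is polynomial in the number of components. Our model can have $\binom mk$ components even for binary $Z$.

**Semidefinite regularizers.** Soh and Chandrasekaran (2019) proposed learning a linear image of the nuclear norm ball, and proved local convergence of an alternating method on random data. Our predictor uses a regularizer of this form. Our guarantee is global and distribution-free, but we do not recover the true linear map.

**Borrowed tools.** Lemma 6.2 is due to Cafuta et al. (2012); see also Helton et al. (2012). Ma et al. (2016) applied matrix concentration to solutions of moment relaxations. Inequality (1) below is standard in atomic norm denoising (Bhaskar et al., 2013). Splitting one noisy sample into two is standard in self-supervised denoising (Pang et al., 2021).

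## 4 Main Results

We write $\|\cdot\|$ for the Euclidean or operator norm. We write $\|\cdot\|_p$ for the $\ell_p$ norm of a vector, or of the eigenvalues of a symmetric matrix. Dictionaries have unit columns $a_1,\dots,a_m$.

The only standing assumption is that $\|S\|\le\Lambda$ for a known $\Lambda$. The algorithm takes an integer $q\ge2$ and a number $N\ge\max\{n,q,\Lambda/\sigma\}$. We set
$$p=\frac{2q}{2q-1},\qquad \tau=C_0\,\sigma\sqrt{q\log N},\qquad \lambda=\frac\tau3,\qquad \eta=N^{-10q},$$
where $C_0$ is a large absolute constant. For fixed $q$ and $N=\mathrm{poly}(n)$, the value $\tau$ is a constant multiple of the usual threshold $\sigma\sqrt{\log n}$.

We treat semidefinite programs and eigendecompositions as solvable in polynomial time and ignore rounding. The tests made by the algorithm all have slack $N^{-O(q)}$.

### 4.1 Matrix ReLU Networks

A **matrix neuron** of size $d$ is a tuple $M=(M_1,\dots,M_n)$ of real symmetric $d\times d$ matrices with $\sum_jM_j^2\preceq I$. Write
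$$M(x)=\sum_jx_jM_j,\qquad M^*(Z)=\big(\operatorname{tr}(M_jZ)\big)_{j\le n}.$$
A neuron of size one is a weight vector in the unit ball. A dictionary gives the diagonal neuron $M(x)=\operatorname{diag}(A^\top x)$, for which $M^*(\operatorname{diag}z)=Az$. A block-diagonal sum of neurons is a neuron.

Let $\Pi_M$ be the Euclidean projection onto the convex set $\mathcal C_M=\{u:\|M(u)\|\le\lambda\}$. The associated denoiser is
$$D_M(x)=x-\Pi_M(x).$$
By convex duality, $D_M(x)=M^*(\hat Z)$ for any minimizer $\hat Z$ of $\frac12\|x-M^*(Z)\|^2+\lambda\|Z\|_1$. It is therefore computed to inverse-polynomial accuracy by polynomially many layers of the form
$$Z\leftarrow\rho_{\lambda/d}\Big(Z+\tfrac1dM\big(x-M^*(Z)\big)\Big)$$
(Beck and Teboulle, 2009). Here $\rho_t(x)=\mathrm{ReLU}(x-t)-\mathrm{ReLU}(-x-t)$ acts on eigenvalues. For the diagonal neuron of an orthogonal $A$, we get $D_M(x)=A\rho_\lambda(A^\top x)$, the usual two-layer thresholding network.

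The algorithm outputs a neuron $L$. On a new input $X$, the estimate is
$$\hat S=D_L(X+g),\qquad g\sim N(0,\sigma^2I),$$
replaced by $0$ if its norm exceeds $\Lambda$. Expectations below are over a fresh sample and $g$.

### 4.2 Denoising with an Unknown Dictionary

**Theorem 4.1.** *There is an algorithm that uses $N^{O(q)}$ samples of $X$ and $N^{O(q)}$ time, and with probability at least $1-1/N$ outputs a denoiser with the following property. Let $M$ be any neuron of size at most $N^q$, and let $B\ge N^{-q}$ satisfy $\|M(x)\|_2\le B\|x\|$ for all $x$. Let $Z$ be any random symmetric matrix, jointly distributed with $S$. Then*
$$\mathbb E\|\hat S-S\|^2\le 11\,B^{2(p-1)}\,\tau^{2-p}\,\mathbb E\|Z\|_p^p+2\,\mathbb E\|S-M^*(Z)\|^2+\frac{\tau^2}{N}.$$

A single denoiser satisfies the bound for all $M$ and $Z$ at once. Two cases are of particular interest.

*Sparse vectors.* If $S=AZ$ and $\|A\|=O(1)$, then for fixed $q$ and $N=\mathrm{poly}(n)$ the error is
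$$O\Big((\sigma^2\log n)^{1-p/2}\;\mathbb E\|Z\|_p^p\Big)+\tau^2/N .$$
No incoherence is needed. The same bound holds for every exponent between $p$ and $2$: move the entries of $Z$ smaller than $\tau$ into the second term of the theorem.

This rate is optimal. Suppose $A=I$ is known and $\|Z\|_p^p\le\kappa\tau^p$ with $1\le\kappa\le n^{1-c}$. The minimax risk is then of order $\kappa\sigma^2\log n$ (Donoho and Johnstone, 1994), which is our bound.

*Low-rank matrices.* Let $S=\mathcal A(Z)$, where $\mathcal A$ is an unknown isometry from the symmetric $d\times d$ matrices onto $\mathbb R^n$. Then $\sum_j\mathcal A^*(e_j)^2=v^2I$ with $v^2=(d+1)/2$. Applying the theorem to $\mathcal A^*/v$ and $vZ$, with $B=1/v$, gives error
$$11\,(v\tau)^{2-p}\,\mathbb E\|Z\|_p^p+\tau^2/N .$$
This is the rate of singular value thresholding with $\mathcal A$ known, except that the threshold $\sigma\sqrt d$ is multiplied by $O(\sqrt{q\log N})$.

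The next theorem reaches exponent $1$ for orthogonal dictionaries. It also removes the dependence on $\|A\|$ for overcomplete dictionaries whose small submatrices are bounded.

**Theorem 4.2.** *Let $S=AZ$. On the same event, the denoiser of Theorem 4.1 satisfies the following.*

*(a) If $q=2$, $A$ is orthogonal and $\mathbb E|\operatorname{supp}Z|\le k$, then*
$$\mathbb E\|\hat S-S\|^2\le\tau\sqrt{k\,\mathbb E\|Z\|^2}+\tau^2/N .$$

*(b) Suppose $m\le N^q$ and every submatrix of $s$ columns of $A$ has norm at most $2$. Suppose $\|Z\|_p^p\le\kappa\tau^p$ almost surely, where $\kappa\ge1$ and $m/s\le(s/\kappa)^{q-2}$. Then*
$$\mathbb E\|\hat S-S\|^2\le4\kappa\tau^2+\tau^2/N .$$

A dictionary with independent uniformly random columns satisfies the hypothesis of (b) with high probability for $s=\Theta(n/\log m)$ (Baraniuk et al., 2008). So a constant $q$ suffices whenever $m=\mathrm{poly}(n)$ and $\kappa\le n^{1-c}$.

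To read these bounds, suppose $Z$ has $k$ nonzero entries of size $\gamma\ge\tau$. The error divided by $\|Z\|^2=k\gamma^2$ is $O((\tau/\gamma)^{2-p})$, which is small once $\gamma$ is a large constant times $\sigma\sqrt{\log n}$. For $\gamma=O(\tau)$ we match the error $O(k\tau^2)$ of the network that knows $A$. For larger $\gamma$ we exceed it by a factor $(\gamma/\tau)^p$, or $\gamma/\tau$ in case (a).

### 4.3 Regression

After denoising, constant degree suffices for regression. The labels need not follow the model exactly.

**Theorem 4.3.** *For all $\varepsilon,\alpha\in(0,1)$ there are constants $C,m_0$ and a $\mathrm{poly}(m)$-time algorithm with the following guarantee. Suppose that:*

- *$m\ge\max\{n,m_0\}$ and $|\langle a_i,a_j\rangle|\le\mu$ for $i\ne j$;*
- *$Z$ is $k$-sparse with $\|Z\|_\infty\le\gamma$, and $|Y|\le\gamma k$;*
- *$\mu k\le m^{-\alpha}$ and $\gamma\ge C\sigma\sqrt{\log m}$.*

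*Given $m,k,\gamma,\sigma$ and samples of $(X,Y)$, the algorithm outputs a predictor $\hat Y$ that is a constant-degree polynomial in $\hat S$. With probability at least $1-2/m$,*
$$\mathbb E|\hat Y-Y|\le\min_{\|w\|_\infty\le1}\mathbb E|\langle w,Z\rangle-Y|+\varepsilon\gamma k .$$

If $Y=\langle w,Z\rangle$ with $\|w\|_\infty\le1$, clipping $\hat Y$ to $[-\gamma k,\gamma k]$ gives squared error at most $2\varepsilon\gamma^2k^2$. No fixed feature map of polynomial dimension achieves this.

**Proposition 4.4.** *Fix $C\ge1$, and let $\gamma=C\sigma\sqrt{\log n}$ and $k\le n^{1/4}$. There are $c=c(C)>0$ and a distribution over $k$-sparse $Z\in\{0,\gamma\}^n$ with the following property, where $Y=\sum_iZ_i$. For every linear space $\mathcal F$ of functions with $\dim\mathcal F\le n^{c\log n}$, all but an $o(1)$ fraction of orthogonal matrices $A$ satisfy*
$$\inf_{f\in\mathcal F}\mathbb E(f(X)-Y)^2\ge\big(\tfrac14-o(1)\big)\gamma^2k^2 .$$

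The proof uses standard arguments and is in Appendix A.

**Remark 4.1.** For orthogonal $A$ and typical $w$, linear regression on $\hat S$ is already enough. If $w$ is uniform on $\{\pm1\}^n$, the squared error of $\langle Aw,\hat S\rangle$, averaged over $w$, is exactly $\mathbb E\|\hat S-S\|^2$. For $k$-sparse $Z$ with entries at most $\gamma$, Theorem 4.2(a) bounds this by $k\gamma\tau+\tau^2/N$.

## 5 Techniques

The denoiser removes from $X$ whatever fits inside a convex set $\mathcal C$. This set must contain the noise, and should otherwise be small. We start from $\mathcal C=\mathbb R^n$ and shrink it in rounds.

Let $R$ be the current error. Suppose some unit vector $a$ satisfies
$$\mathbb E\langle a,R\rangle^{2q}>\tau^2\,\mathbb E\langle a,R\rangle^{2q-2}$$
with an inverse-polynomial margin. Then $|\langle a,R\rangle|$ exceeds $\tau$ with inverse-polynomial probability. Intersecting $\mathcal C$ with the slab $|\langle a,u\rangle|\le\lambda$ makes progress and almost never cuts off the noise. If there is no such $a$, the error has light tails along every column of the unknown dictionary, and Hölder's inequality gives the rates.

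Finding $a$ means maximizing a polynomial over the ball, which is NP-hard in general. But if the coordinates of $a$ may be matrices that need not commute, the same problem is exactly a semidefinite program. Its solution is a matrix neuron of size $n^{O(q)}$.

We never round this solution to a vector. The only property of the slab that we used is that it contains the noise. By matrix concentration, the constraint $\|M(u)\|\le\lambda$ has this property too, and $\lambda$ need only grow as the square root of the *logarithm* of the size of $M$. This is how moments of constant order reach the threshold $\sigma\sqrt{\log n}$. The moments select the neuron, and the neuron is then used through a non-polynomial activation.

## 6 Part 1: Learning a Denoiser with Light-Tailed Error

This section makes no use of sparsity. For a neuron $M$ and vectors $u,r\in\mathbb R^n$, define the symmetric matrix
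$$K_M(u,r)=M(u)^{q-1}\big(M(r)^2-\tau^2I\big)M(u)^{q-1}.$$

**Theorem 6.1.** *Let $S$ be any random vector with $\|S\|\le\Lambda$. Using $N^{O(q)}$ samples of $X$ and $N^{O(q)}$ time, with probability at least $1-1/N$, one can find a neuron $L$ whose estimate $\hat S$ has the following property. For a fresh sample there is an event $G$ with $\Pr(G)\ge1-\eta$ such that $R=(S-\hat S)\mathbf 1_G$ satisfies*
$$\|R\|^2\le\langle R,S\rangle\quad\text{almost surely}\tag{1}$$
*and, for every neuron $M$ of any size,*
$$\mathbb E\,K_M(R,R)\preceq\eta\tau^{2q}I,\qquad \mathbb E\,K_M(S,R)\preceq\eta\tau^{2q}I.\tag{2}$$

Rescale so that $\sigma=1$. Put
$$X'=X+g=S+\xi',\qquad X''=X-g=S+\xi''.$$
Then $\xi'$ and $\xi''$ are independent $N(0,2I)$ vectors, independent of $S$. The estimate $\hat S$ depends only on $X'$. Write $\bar R=S-\hat S$, so that $\|\bar R\|\le2N$ always.

### 6.1 Warmup: Denoising with a Given Neuron

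**Lemma 6.1.** *Let $L$ be a fixed neuron of size $d$.*

1. *$\|L(x)\|\le\|x\|$ for all $x$.*
2. *$\Pr(\xi'\notin\mathcal C_L)\le2d\,e^{-\lambda^2/4}$.*
3. *If $\xi'\in\mathcal C_L$, then $\bar R=\Pi_L(X')-\xi'$ and $\|\bar R\|^2\le\langle\bar R,S\rangle$.*

*Proof.* By Cauchy–Schwarz, $\|L(x)h\|\le\|x\|(\sum_j\|L_jh\|^2)^{1/2}\le\|x\|\|h\|$. This gives the first claim.

The second is the matrix Gaussian series inequality (Tropp, 2012, Theorem 4.1). It states that if $\sum_jL_j^2\preceq I$ and the $g_j$ are independent standard Gaussians, then $\Pr(\|\sum_jg_jL_j\|\ge t)\le2de^{-t^2/2}$.

For the third, let $V=\Pi_L(X')$ and $D=X'-V$, so that $S=D+(V-\xi')$. Since $\xi'\in\mathcal C_L$, the optimality condition for the projection gives $\langle D,V-\xi'\rangle\ge0$. Hence $\|D\|\le\|S\|\le\Lambda$, so $\hat S=D$ and $\bar R=V-\xi'$. Finally, $\langle\bar R,S\rangle=\|\bar R\|^2+\langle\bar R,D\rangle\ge\|\bar R\|^2$. ∎

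### 6.2 Main Technique: Finding the Best Matrix Neuron

Consider polynomials $P=\sum_\omega c_\omega\,\omega$, where $\omega$ ranges over words of length at most $2q$ in $n$ noncommuting letters. Write $P(M)$ for the result of substituting $M_j$ for the $j$th letter, and put $|P|_1=\sum_\omega|c_\omega|$. Since $\|M_j\|\le1$, every neuron satisfies $\|P(M)\|\le|P|_1$.

**Lemma 6.2 (Cafuta et al., 2012).** *The supremum of $\langle v,P(M)v\rangle$ over neurons $M$ of all sizes and unit vectors $v$ is attained at size at most $(n+1)^q$. A maximizer can be computed from a semidefinite program of size $(n+1)^{O(q)}$.*

Given the current neuron $L$, define two such polynomials by expanding
$$P_1(M)=\mathbb E\,K_M(\bar R,\bar R),\qquad P_2(M)=\mathbb E\,K_M(S,\bar R).$$
Their coefficients involve the hidden signal, but noisy samples suffice to estimate them.

**Lemma 6.3.** *Given $L$ and $\delta\in(0,1)$, one can use $N^{O(q)}/\delta$ fresh samples of $X$ to compute $\hat P_1,\hat P_2$ such that $|\hat P_i-P_i|_1\le\eta/8$ for both $i$, with probability at least $1-\delta$.*

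We first derive the theorem and then prove the two lemmas.

### 6.3 The Algorithm

Start with the zero neuron $L$ of size one, and repeat the following.

1. Compute $\hat P_1,\hat P_2$ for the current $L$ from fresh samples.
2. For $i=1,2$, maximize $\langle v,\hat P_i(M)v\rangle$ using Lemma 6.2.
3. If both maxima are at most $3\eta/8$, output $L$. Otherwise take a maximizer $M$ with value above $3\eta/8$, and replace $L$ by $L\oplus M$.

*Proof of Theorem 6.1.* Set
$$\beta=\frac{\eta}{8(2N)^{2q}},\qquad T=\lceil2N^2/\beta\rceil+1=N^{O(q)}.$$
Run at most $T$ rounds, using Lemma 6.3 with $\delta=1/(NT)$. With probability at least $1-1/N$ all the estimates are accurate, and we assume this from now on.

The size of $L$ never exceeds $2T(n+1)^q=N^{O(q)}$. Each projection $\Pi_L$ is a semidefinite program, so the total time is $N^{O(q)}$. If $C_0$ is large enough, then $\lambda\ge1$, and Lemma 6.1 gives, for a fresh sample,
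$$\Pr(\xi'\notin\mathcal C_L)\le\beta\tag{3}$$
for every $L$ that occurs.

*Every update makes progress.* We use the potential
$$\Psi(L)=\mathbb E\,\|X'-\Pi_L(X')\|^2 .$$
Since $0\in\mathcal C_L$, we have $0\le\Psi(L)\le\mathbb E\|X'\|^2\le N^2+2N\le2N^2$.

Suppose a round replaces $L$ by $L^+=L\oplus M$. Then $\langle v,P_i(M)v\rangle\ge\eta/4$ for some $i$ and some unit vector $v$. For $u\in\{\bar R,S\}$, the matrix $K_M(u,\bar R)$ is negative semidefinite when $\|M(\bar R)\|\le\tau$. It is always at most $(2N)^{2q}I$. Therefore
$$\Pr\big(\|M(\bar R)\|>3\lambda\big)\ge\frac{\eta}{4(2N)^{2q}}=2\beta .$$
By (3), with probability at least $\beta$ we have both $\|M(\bar R)\|>3\lambda$ and $\xi'\in\mathcal C_{L^+}=\mathcal C_L\cap\mathcal C_M$.

Let $V=\Pi_L(X')$ and $V^+=\Pi_{L^+}(X')$. On the event just described, $V=\bar R+\xi'$, so $\|M(V)\|>2\lambda$. Also $\|M(V^+)\|\le\lambda$. Hence
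$$\|V-V^+\|\ge\|M(V-V^+)\|>\lambda .$$
For every outcome, $V^+\in\mathcal C_L$ implies
$$\|X'-V^+\|^2\ge\|X'-V\|^2+\|V-V^+\|^2 .$$
Thus $\Psi(L^+)\ge\Psi(L)+\beta\lambda^2\ge\Psi(L)+\beta$. Since $T\beta>2N^2$, the algorithm stops within $T$ rounds.

*The output has the stated property.* Let $G=\{\xi'\in\mathcal C_L\}$. Then $\Pr(G^c)\le\beta\le\eta$, and (1) follows from Lemma 6.1.

The stopping rule gives $P_i(M)\preceq(\eta/2)I$ for both $i$ and all neurons $M$. Replacing $\bar R$ by $R$ changes the integrands only on $G^c$, and each integrand has norm at most $(2N)^{2q}\tau^2$. So each expectation in (2) is at most
$$\big(\eta/2+2\beta(2N)^{2q}\tau^2\big)I\preceq\eta\tau^{2q}I .\qquad∎$$

*Proof of Lemma 6.2.* Call the letters $x_1,\dots,x_n$, and let $f^*$ denote $f$ with all words reversed. Maximize $\ell(P)$ over linear functionals $\ell$ on polynomials of degree at most $2q+2$, subject to $\ell(1)=1$, $\ell(f^*)=\ell(f)$, and
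$$\ell(f^*f)\ge0\quad(\deg f\le q+1),\qquad \ell\Big(f^*\big(1-\textstyle\sum_jx_j^2\big)f\Big)\ge0\quad(\deg f\le q).$$
This is a semidefinite program. Its constraints force $|\ell(\omega)|\le1$ for every word, so the maximum is attained. Every pair $(M,v)$ gives the feasible point $\ell(f)=\langle v,f(M)v\rangle$.

Conversely, let $\ell$ be feasible. Give the polynomials of degree at most $q+1$ the inner product $\langle f,h\rangle=\ell(f^*h)$, and quotient by the null vectors. Let $H$ be the image of the polynomials of degree at most $q$, so that $\dim H\le(n+1)^q$.

The last constraint says that $\sum_j\|x_jf\|^2\le\|f\|^2$ when $\deg f\le q$. In particular, left multiplication by $x_j$ is well defined on $H$. Let $M_jf$ be the orthogonal projection of $x_jf$ onto $H$. Then $M_j$ is symmetric, because $\langle h,x_jf\rangle=\ell(h^*x_jf)=\langle x_jh,f\rangle$. Also $\sum_j\|M_jf\|^2\le\|f\|^2$, so $M$ is a neuron.

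Take $v=1$. By induction on length, $\omega(M)v=\omega$ for all words of length at most $q$. Any word of length at most $2q$ has the form $\omega=\omega_1^*\omega_2$, with both parts of length at most $q$. Hence $\langle v,\omega(M)v\rangle=\langle\omega_1,\omega_2\rangle=\ell(\omega)$, and so $\langle v,P(M)v\rangle=\ell(P)$. ∎

*Proof of Lemma 6.3.* Each nonzero coefficient is $1$ or $-\tau^2$ times $\mathbb E\,h(S,\hat S)$, where $h$ is a product of at most $2q$ coordinates of $S$ and $S-\hat S$. Draw an independent $\zeta\sim N(0,2I)$. The coordinates of $\xi''+\mathrm i\zeta$ are independent rotation-invariant complex Gaussians, so every nonconstant monomial in them has mean zero. They are also independent of $(S,\hat S)$. Therefore
$$\mathbb E\,\operatorname{Re}h(X''+\mathrm i\zeta,\hat S)=\mathbb E\,h(S,\hat S).$$
The quantity inside the left expectation can be computed from a sample. Its second moment is $N^{O(q)}$, because $q\le N$. There are $N^{O(q)}$ coefficients, so Chebyshev's inequality and a union bound finish the proof. ∎

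## 7 Part 2: From Light Tails to Statistical Rates

Fix a denoiser satisfying Theorem 6.1, and put $\mathcal E=\mathbb E\|R\|^2$. Since $\|S-\hat S\|\le2\Lambda\le2N\tau$,
$$\mathbb E\|S-\hat S\|^2\le\mathcal E+4N^2\tau^2\eta\le\mathcal E+\frac{\tau^2}{2N}.\tag{4}$$
So it suffices to bound $\mathcal E$.

**Lemma 7.1.** *Let $M$ be a neuron of size $d$, and let $1\le s\le d$. Suppose that for every $x$, the $s$ largest squared eigenvalues of $M(x)$ sum to at most $B^2\|x\|^2$. Then $F=\mathbb E\|M(R)\|_{2q}^{2q}$ satisfies*
$$F\le(2\tau^2)^{q-1}B^2\mathcal E+2\tau^2(d-s)\,\mathbb E\Big(\frac{B^2\|R\|^2}{s}\Big)^{q-1}+2d\eta\tau^{2q}.$$

*Proof.* Let $e_1,\dots,e_d$ be the eigenvalues of $M(R)$, in decreasing order of magnitude. Taking the trace of the first inequality in (2) gives
$$F\le\tau^2\,\mathbb E\sum_ie_i^{2q-2}+d\eta\tau^{2q}.$$
For $i\le s$, split according to whether $e_i^2>2\tau^2$ to get
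$$\tau^2e_i^{2q-2}\le\tfrac12e_i^{2q}+\tfrac12(2\tau^2)^{q-1}e_i^2 .$$
For $i>s$, use $e_i^2\le B^2\|R\|^2/s$. Sum over $i$ and move $F/2$ to the left. ∎

### 7.1 Denoising

In this subsection, rescale so that $\tau=1$. Note that $1/p+1/(2q)=1$.

*Proof of Theorem 4.1.* Let $\Theta=(\mathbb E\|Z\|_p^p)^{1/p}$ and $\Delta=S-M^*(Z)$. By (1) and Hölder's inequality, first for matrices and then for expectations,
$$\mathcal E\le\mathbb E\operatorname{tr}(M(R)Z)+\mathbb E\langle R,\Delta\rangle\le F^{1/(2q)}\Theta+\tfrac12\mathcal E+\tfrac12\mathbb E\|\Delta\|^2 .$$

If $\mathcal E\le2\mathbb E\|\Delta\|^2$, we are done by (4). We are also done if $\mathcal E\le d\eta/B^2$, since this is at most $N^{-7q}$.

Otherwise $\mathcal E\le4F^{1/(2q)}\Theta$, and Lemma 7.1 with $s=d$ gives $F\le2^qB^2\mathcal E$. Combining these, $\mathcal E^{1/p}\le4\sqrt2\,B^{1/q}\Theta$. Raise this to the power $p$, and use $p/q=2(p-1)$ and $(4\sqrt2)^p\le(4\sqrt2)^{4/3}<11$. ∎

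*Proof of Theorem 4.2.* Use the diagonal neuron of $A$, and put $e_i=\langle a_i,R\rangle$. By (1), $\|R\|^2\le\sum_iZ_ie_i$.

(a) We may assume $k\le n$. Since $A^\top S=Z$, the trace of the second inequality in (2) reads
$$\mathbb E\sum_iZ_i^2e_i^2\le\mathbb E\|Z\|^2+n\eta .$$
By Cauchy–Schwarz over the support of $Z$,
$$\mathcal E\le\sqrt k\,\big(\mathbb E\|Z\|^2+n\eta\big)^{1/2}\le\sqrt{k\,\mathbb E\|Z\|^2}+n\sqrt\eta .$$
As $n\sqrt\eta\le1/(2N)$, the claim follows from (4).

(b) Define $t\ge0$ by $F=t^{2q}\kappa$. Hölder's inequality gives $\|R\|^2\le\kappa^{1/p}\|e\|_{2q}$ pointwise. Hence $\mathbb E\|R\|^{4q}\le\kappa^{2q-1}F=(t\kappa)^{2q}$. By Jensen's inequality, $\mathbb E\|R\|^{2j}\le(t\kappa)^j$ for all $j\le2q$.

Apply Lemma 7.1 with $B=2$ and divide by $\kappa$. Using $m(\kappa/s)^{q-1}\le\kappa$ and $m\eta\le1\le\kappa$, we obtain
$$t^{2q}\le2^{q+1}t+2(4t)^{q-1}+2 .$$
If $t\ge4$, the right side is at most $5(4t)^{q-1}\le5t^{2q-2}<t^{2q}$, a contradiction. So $\mathcal E\le t\kappa\le4\kappa$, and (4) finishes the proof. ∎

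### 7.2 Regression

*Proof of Theorem 4.3.* Rescale so that $\gamma=1$.

*Choice of parameters.* Fix an even integer $r\ge4/\alpha$. Choose a polynomial $\varphi$ divisible by $t^r$ with $|\varphi(t)-t|\le\varepsilon/8$ on $[-1,1]$. One exists by the Weierstrass theorem, applied to the continuous function $\rho_{\varepsilon/16}(t)/t^r$. Choose $q$ with $2q-2\ge\deg\varphi$.

There is a constant $K$, depending only on $\varepsilon$ and $\alpha$, such that
$$|\varphi(z+u)-z|\le\tfrac\varepsilon4\mathbf 1\{z\ne0\}+K\big(|u|^r+u^{2q}\big)\qquad(|z|\le1,\ u\in\mathbb R).\tag{5}$$
For $z=0$ this follows from divisibility by $t^r$ and the degree bound. For $z\neq0$ it follows from uniform continuity when $u$ is small, and from the degree bound otherwise.

By adding noise we may assume $\sigma=1/(C\sqrt{\log m})$. Incoherence gives $\|S\|^2\le(1+\mu k)k\le2k$. So for large $m$ we can apply Theorem 6.1 with $\Lambda=\sqrt{2k}$ and $N=m$. Then $\tau=C_0\sqrt q/C$, which we can make as small a constant as we like by increasing $C$. Below, $o(1)$ refers to $m\to\infty$.

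*Moments of the error.* Let $e_i=\langle a_i,R\rangle$ and $s=\min\{m,\lfloor1/\mu\rfloor\}$. Every submatrix of $s$ columns has squared norm at most $2$. Also $\|R\|^2\le\|S\|^2\le2k$ by (1). Hence the $s$ largest of the $e_i^2$ sum to at most $4k$. If $s<m$, each remaining one is at most $4k/s\le8m^{-\alpha}$.

Since $\alpha(q-1)\ge\alpha r/2\ge2$, Lemma 7.1 gives
$$F=\mathbb E\sum_ie_i^{2q}\le4(2\tau^2)^{q-1}k+o(1).$$
Apply Hölder's inequality to the $s$ largest terms and bound the others directly. With $\vartheta=(r-2)/(2q-2)\in(0,1)$, this gives
$$\mathbb E\sum_i|e_i|^r\le(4k)^{1-\vartheta}F^{\vartheta}+o(1).$$
Both sums are therefore an arbitrarily small multiple of $k$ once $C$ and $m$ are large.

*A good polynomial exists.* On $G$ we have $\langle a_i,\hat S\rangle=Z_i+b_i-e_i$, where $b_i=\langle a_i,S\rangle-Z_i$ satisfies $|b_i|\le m^{-\alpha}$. In particular $\sum_i(|b_i|^r+b_i^{2q})=o(1)$. By (5), for large $C$ and $m$,
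$$\mathbb E\,\mathbf 1_G\sum_i\big|\varphi(\langle a_i,\hat S\rangle)-Z_i\big|\le\varepsilon k/3 .$$
The sum is always $O(m^{q+1})$, and $\Pr(G^c)\le m^{-10q}$. So for every $w$ with $\|w\|_\infty\le1$, the polynomial $f_w(x)=\sum_iw_i\varphi(\langle a_i,x\rangle)$ satisfies
$$\mathbb E|f_w(\hat S)-\langle w,Z\rangle|\le\varepsilon k/2 .$$

*Fitting it.* The function $f_w(\hat S)$ is linear in the features $(\hat S^{\otimes j})_{j\le2q}$. These features have norm $\mathrm{poly}(m)$, and the coefficient vector has norm $O(m)$. Minimize the empirical absolute loss over a ball of that radius, using fresh samples. This is a convex program. By the Rademacher bound for norm-bounded linear classes (Shalev-Shwartz and Ben-David, 2014, Chapter 26), $\mathrm{poly}(m)$ samples give excess loss at most $\varepsilon k/2$ with probability at least $1-1/m$. ∎

## 8 Conclusions

On data with sparse latent structure, the advantage of thresholding over polynomial kernels can be realized in polynomial time, with no knowledge of the dictionary or of the latent distribution. Matrix-valued neurons make the greedy step tractable and leave the statistical threshold essentially unchanged. The exponents in our running time are large, and the algorithm uses the fact that the noise is Gaussian with known variance.

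The main question left open concerns high signal-to-noise ratio. For orthogonal $A$ and $k$-sparse $Z$ with entries of size $\gamma\gg\tau$, we obtain error $O(k\gamma\tau)$, while a network that knows $A$ obtains $O(k\tau^2)$. Similarly, the exponent in Theorem 4.3 grows as $\varepsilon$ decreases. Can error $k\sigma^2\,\mathrm{polylog}(n)$ be achieved for every latent distribution in time $\mathrm{poly}(n,\gamma/\sigma)$?

## Appendix A: Lower Bound for Fixed Feature Maps

The proof combines a low-degree likelihood ratio calculation (Kunisky et al., 2019) with a dimension argument (see Hsu, 2025).

*Proof of Proposition 4.4.* Take $\sigma=1$. With probability $1/2$ let $Z=0$. Otherwise let $Z=\gamma\mathbf 1_T$, for a uniformly random set $T$ of size $k$.

Let $Q=N(0,I)$, and let $P_A$ be the law of $X$ given $Z\ne0$. Norms and inner products of functions are taken in $L^2(Q)$. Functions outside $L^2(Q)$ have infinite risk, so we may assume $\mathcal F\subset L^2(Q)$.

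Put $\delta=1/(8C^2)$ and $D=\lfloor\log n/(8\log(1/\delta))\rfloor$. Write
$$dP_A/dQ=1+g_A+h_A,$$
where $g_A$ contains the Hermite degrees $1,\dots,D$ and $h_A$ contains the higher degrees. By the Hermite generating function, the degree-$j$ components for two dictionaries $A,A'$ have inner product
$$\mathbb E_{T,T'}\big(\gamma^2\langle A\mathbf 1_T,A'\mathbf 1_{T'}\rangle\big)^j/j!\,,$$
where $T,T'$ are independent.

*Low degrees.* Let $J=|T\cap T'|$. Then $\Pr(J=i)\le(k^2/n)^i\le n^{-i/2}$, so
$$\|g_A\|^2=\mathbb E\sum_{j=1}^D\frac{(\gamma^2J)^j}{j!}\le\delta^{-D}\,\mathbb E\big[e^{\delta\gamma^2J}\mathbf 1\{J\ge1\}\big]\le n^{1/8}\sum_{i\ge1}n^{-3i/8}=o(1).$$

*High degrees.* Let $A,A'$ be independent Haar orthogonal matrices. Then $\langle A\mathbf 1_T,A'\mathbf 1_{T'}\rangle$ has the law of $k\theta$, where $\theta$ is a coordinate of a uniform unit vector. It satisfies $\mathbb Ee^{t\theta}\le e^{t^2/(2n)}$. Use Jensen's inequality together with the bound $\sum_{j>D}|u|^j/j!\le n^{-D/8}\exp(n^{1/8}|u|)$. For large $n$ this gives
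$$\mathbb E\langle h_A,h_{A'}\rangle^2\le n^{-D/4}\,\mathbb E\exp\big(2n^{1/8}\gamma^2k|\theta|\big)\le4n^{-D/4}.$$
The left side is the squared Hilbert–Schmidt norm of $\Gamma=\mathbb E\,h_A\otimes h_A$.

Let $\Pi$ be the orthogonal projection onto $\mathcal F$. If $\dim\mathcal F\le n^{D/8}$, then
$$\mathbb E\|\Pi h_A\|^2=\operatorname{tr}(\Pi\Gamma)\le\sqrt{\dim\mathcal F}\;\|\Gamma\|_{\mathrm{HS}}\le2n^{-D/16}=o(1).$$

*Conclusion.* By Markov's inequality, for all but an $o(1)$ fraction of $A$, every $f\in\mathcal F$ satisfies $|\mathbb E_{P_A}f|\le(1+o(1))\|f\|$. Consequently
$$\mathbb E(f(X)-Y)^2\ge\tfrac12\|f\|^2+\tfrac12\big(\gamma k-(1+o(1))\|f\|\big)_+^2\ge\big(\tfrac14-o(1)\big)\gamma^2k^2 .\qquad∎$$
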